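# A DIMENSION GAP IN THE DETERMINISTIC PROJECTION COMPLEXITY OF SPLIT EQUILIBRIUM PROBLEMS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*The composite algorithm of Zheng and Liou for split equilibrium problems and variational inequalities uses both resolvents and metric projections. We ask how many of the projections are needed. For inverse strongly monotone operators, none is needed. For monotone Lipschitz operators, we consider deterministic methods which use $N$ projections and any finite number of other evaluations, with no a priori bound on the bifunctions. The best worst-case residual has order $1/N$ in every finite dimension $d\ge 6N+7$, with constants independent of $d$, but has order $1/\sqrt N$ in infinite dimension. Suppose that the projections carry an error $\zeta$, and let $d\to\infty$ and $\zeta\to0$ with $N$ fixed. Then the first order holds when $d\zeta\to0$, and the second when $d\zeta\to\infty$. Our finite-dimensional method uses exponentially many of the other evaluations.*

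**Keywords:** equilibrium, variational inequality, split problem, projection complexity, lower bound.

**MSC2020:** 47H05, 47J25, 65K15, 68Q17.

## 1. Introduction

Equilibrium models often impose conditions both on a state and on a linear image of that state. The prototype is the split feasibility problem [5], which is usually solved by the CQ method [3]. Split variational inequalities [6] and split equilibrium problems [10] extend it.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $\phi:C\times C\to\mathbb R$ and an operator $f:C\to H$, write
$$\mathrm{EP}(\phi)=\{x\in C:\phi(x,y)\ge0\ \ \forall y\in C\},$$
$$\mathrm{VI}(C,f)=\{x\in C:\langle fx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Take such data $(C,\psi,f_1)$ in $H_1$ and $(Q,\varphi,f_2)$ in $H_2$, and a bounded linear operator $A:H_1\to H_2$. Zheng and Liou [22] studied the problem of finding a point of
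$$\Omega=\{q\in \mathrm{VI}(C,f_1)\cap \mathrm{EP}(\psi):\ Aq\in \mathrm{VI}(Q,f_2)\cap \mathrm{EP}(\varphi)\}.\tag{1}$$
For inverse strongly monotone $f_1,f_2$ and $\Omega\neq\emptyset$, they established strong convergence to $P_\Omega\hat u$ of the iteration
$$x_{n+1}=P_C(I-\alpha_1f_1)J^\psi_{\lambda_1}\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(Ax_n-P_Q(I-\alpha_2f_2)J^\varphi_{\lambda_2}Ax_n)\big)\big].\tag{2}$$

In (1), each equilibrium problem shares its feasible set with a variational inequality. Thus the resolvents in (2) already take values in $C$ and $Q$, and it is natural to ask whether $P_C$ and $P_Q$ are needed at all.

We first show that they are not needed under the assumptions of [22] (Theorem 3.1). We then determine how far this improvement extends to monotone Lipschitz operators. Consider deterministic methods which use $N$ projections, each with error at most $\zeta$, and finitely many exact evaluations of the operators and resolvents. Let $d=\dim H_1$. For data normalized as in Section 3, Theorems 3.2–3.4 give the following bounds on the best worst-case residual.

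| Regime | Lower bound | Upper bound |
|---|---|---|
| $\zeta=0$, $\ 6N+7\le d<\infty$ | $\frac1{5(N+1)}$ | $\frac{12}{N+1}$ |
| $\zeta=0$, $\ d=\infty$ | $\frac1{15\sqrt{N+1}}$ | $\frac4{\sqrt N}$ |
| $N$ fixed, $d\to\infty$, $d\zeta\to0$ | $\frac1{5(N+1)}$ | $\frac{13}{N+1}$ |
| $N$ fixed, $\zeta\to0$, $d\zeta\to\infty$ | $\frac1{15\sqrt{N+1}}$ | $\frac5{\sqrt N}$ |

So a rate that holds uniformly in all finite dimensions fails in $\ell_2$. The finite-dimensional method magnifies the feasible set $d+1$ times about a suitable centre. The last row shows that the resulting demand for accuracy of order $1/d$ cannot be avoided. The lower bounds hold even when $A$, $f_1$, $f_2$ and both equilibrium sets are known in advance. They use the fact that, as in [22], no bound on the size of the bifunctions is assumed.

Several earlier results are related. For a single monotone Lipschitz variational inequality, a residual $O(1/N)$ is attainable with $N$ projections, independently of the dimension [4]. The lower bounds in [14, 15, 21] count operator evaluations, and their hard instances have finite dimension. The closest work known to us is [18], which counts projections separately and reduces their number from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$ in nonsmooth convex minimization. The projection-free method of [9] relies on other information, namely a Slater point and a separation oracle.

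Our proofs borrow several ideas. The step $J(I-\alpha f)$ appears in [17], where it solves the sum of an equilibrium problem and a variational inequality. The mechanism behind Theorem 3.1 is a quantitative form of paramonotonicity [11]. The upper bounds use smoothing and acceleration [1, 13] and Tseng's step [19]. The lower bounds use a resisting oracle in the sense of [12].

## 2. Preliminaries

In this section, $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

**Notations:** An operator $f$ is *monotone* if $\langle fx-fy,x-y\rangle\ge0$ for all $x,y$ in its domain. It is *$\mu$-ism*, where $\mu>0$, if
$$\langle fx-fy,x-y\rangle\ge\mu\|fx-fy\|^2 .$$
A $1$-ism operator is called *firmly nonexpansive*. We write $P_C$ for the metric projection, and $a_+=\max\{a,0\}$.

**Conditions:** Every bifunction $\phi:C\times C\to\mathbb R$ below satisfies, for all $x,y,z\in C$:

(ep1) $\phi(x,x)=0$;

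(ep2) $\phi(x,y)+\phi(y,x)\le0$;

(ep3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(ep4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Tools:** The following facts are standard.

(i) If $f$ is $\mu$-ism and $0<\alpha\le2\mu$, then $I-\alpha f$ is nonexpansive. If $S$ is firmly nonexpansive, so is $I-S$.

(ii) The map $(z,g)\mapsto z-P_C(z-g)$ is nonexpansive in each variable. For $z\in C$,
$$\|z-P_C(z-g)\|^2\le\langle g,z-P_C(z-g)\rangle,\qquad \|z-P_C(z-g)\|\le2\|z-P_C(z-\tfrac12g)\|.\tag{3}$$

(iii) If $L$ is bounded and linear, $\beta>0$ and $\beta\|L\|^2\le1$, then expanding the square gives
$$\|x-\beta L^*(Lx-u)\|^2\le\|x\|^2+\beta(\|u\|^2-\|Lx\|^2).\tag{4}$$

(iv) Suppose that some point of $C$ satisfies the finitely many inequalities $\langle\nu_j,\cdot\rangle\le0$ strictly. Let $p$ be the projection of $z$ onto the part of $C$ where they all hold. Then $p=P_C(z-\sum_j\tau_j\nu_j)$ for some multipliers $\tau_j\ge0$ with $\tau_j\langle\nu_j,p\rangle=0$.

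(v) (Minkowski–Radon, see [2].) A nonempty compact convex set $S\subset\mathbb R^d$ contains a point $c$, its centroid, with the following property: for every $x\in S$ there is $x'\in S$ such that $(d+1)c=x+dx'$.

We also need four lemmas.

**Lemma 2.1** ([7]). *For $z\in H$ and $\lambda>0$, there is exactly one point $p=J^\phi_\lambda z\in C$ such that*
$$\phi(p,y)+\tfrac1\lambda\langle y-p,p-z\rangle\ge0\quad\forall y\in C.$$
*The resolvent $J^\phi_\lambda$ is firmly nonexpansive, and $\mathrm{Fix}(J^\phi_\lambda)=\mathrm{EP}(\phi)$.*

**Lemma 2.2** ([20]). *Let $W:H\to H$ be nonexpansive with a fixed point. Let $\gamma_n\in(0,1)$ satisfy*
$$\gamma_n\to0,\qquad\sum_n\gamma_n=\infty,\qquad(\gamma_n-\gamma_{n-1})/\gamma_n\to0.\tag{5}$$
*Then, for all $\hat u,y_0\in H$, the sequence $y_n=\gamma_n\hat u+(1-\gamma_n)Wy_{n-1}$ converges strongly to $P_{\mathrm{Fix}(W)}\hat u$.*

The next lemma concerns the accelerated scheme of [1], with gradient errors as in [8]. We include a proof to fix the constants.

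**Lemma 2.3.** *Let $h:H\to\mathbb R$ be convex with $1$-Lipschitz gradient. Let $S$ be a compact convex set of diameter at most $\sqrt8$. Starting from $g_0=w_0\in S$, put $\theta_k=2/(k+2)$ and*
$$m_k=(1-\theta_k)g_k+\theta_kw_k,\quad w_{k+1}=P_S(w_k-a_k/\theta_k),\quad g_{k+1}=(1-\theta_k)g_k+\theta_kw_{k+1},\tag{6}$$
*where $\|a_k-\nabla h(m_k)\|\le\Delta$. Then, for $N\ge1$,*
$$h(g_N)\le\min_Sh+\frac{16}{(N+1)^2}+4\Delta.$$

*Proof.* Let $g$ minimize $h$ on $S$, and put $\varepsilon_k=h(g_k)-h(g)\ge0$. Smoothness and convexity give
$$\varepsilon_{k+1}\le(1-\theta_k)\varepsilon_k+\theta_k\langle\nabla h(m_k),w_{k+1}-g\rangle+\tfrac12\theta_k^2\|w_{k+1}-w_k\|^2.$$
By the definition of $w_{k+1}$, the inner product is at most
$$\tfrac12\theta_k\big(\|w_k-g\|^2-\|w_{k+1}-g\|^2-\|w_{k+1}-w_k\|^2\big)+3\Delta.$$
Divide by $\theta_k^2$ and sum over $k<N$. Since $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, we get
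$$\tfrac14(N+1)^2\varepsilon_N\le4+\tfrac34N(N+3)\Delta\le4+(N+1)^2\Delta.\qquad\square$$

The last lemma is a form of exact penalization.

**Lemma 2.4.** *Let $B\subset B'$ be nonempty closed convex sets, and let $g:H\to\mathbb R$ be convex and $L$-Lipschitz. Put $g'=g+M\operatorname{dist}(\cdot,B)$. Define $\phi(x,y)=g(y)-g(x)$ on $B\times B$ and $\phi'(x,y)=g'(y)-g'(x)$ on $B'\times B'$. If $p=J^\phi_\lambda z$ and $M\ge L+\|z-p\|/\lambda$, then $J^{\phi'}_\lambda z=p$.*

*Proof.* For $y\in B'$ and $\bar y=P_By$,
$$\phi'(p,y)+\tfrac1\lambda\langle y-p,p-z\rangle\ge\phi(p,\bar y)+\tfrac1\lambda\langle \bar y-p,p-z\rangle+\Big(M-L-\tfrac{\|z-p\|}\lambda\Big)\|y-\bar y\|\ge0.\qquad\square$$

## 3. Main results

Consider problem (1). Fix $\lambda_1,\lambda_2>0$ and write $J_1=J^\psi_{\lambda_1}$, $J_2=J^\varphi_{\lambda_2}$. In $H_1\times H_2$, put
$$K=C\times Q,\quad F(x,y)=(f_1x,f_2y),\quad J(x,y)=(J_1x,J_2y),\quad\Lambda x=(x,Ax).$$
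For $z\in K$ and $x\in H_1$, define
$$R(z)=\|z-P_K(z-Fz)\|,\qquad r(x)=\max\{\|\Lambda x-J\Lambda x\|,\ R(J\Lambda x)\}.$$
The *residual* $r$ vanishes exactly on $\Omega$.

We begin by replacing each projection in (2) by a second use of the resolvent.

**Algorithm 3.1.** *Let $f_i$ be $\mu_i$-ism, let $0<\alpha_i<2\mu_i$, and put $U_i=J_i(I-\alpha_if_i)J_i$ for $i=1,2$. Let $\beta>0$ with $\beta\|A\|^2\le1$, and let $\gamma_n\in(0,1)$ satisfy (5). Given $\hat u,x_0\in H_1$, compute*
$$x_{n+1}=U_1\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(Ax_n-U_2Ax_n)\big)\big].$$

**Theorem 3.1.** *If $\Omega\ne\emptyset$, then the iterates of Algorithm 3.1 converge strongly to $P_\Omega\hat u$. For $\gamma_n=2/(n+3)$, $q\in\Omega$ and $n\ge1$,*
$$r(x_n)\le \frac{\kappa\max\{\|\hat u-q\|,\|x_0-q\|\}}{\sqrt n},$$
*where $\kappa$ depends only on $\alpha_1,\alpha_2,\mu_1,\mu_2,\beta$.*

*Proof.* Let $q\in\Omega$ and $x\in H_1$. Put $z=J_1x$, $v=U_1x$ and $a=f_1z-f_1q$. Since $J_1$ is firmly nonexpansive and fixes $q$,
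$$\|z-q\|^2\le\|x-q\|^2-\|x-z\|^2,\qquad\langle z-\alpha_1f_1z-v,v-q\rangle\ge0.$$
Moreover,
$$\langle f_1z,v-q\rangle\ge\langle f_1q,v-q\rangle+\mu_1\|a\|^2-\|a\|\|z-v\|.$$
Therefore
$$\begin{aligned}\|v-q\|^2\le{}&\|x-q\|^2-\|x-z\|^2-2\alpha_1\langle f_1q,v-q\rangle\\&-\big(\|z-v\|^2-2\alpha_1\|a\|\|z-v\|+2\alpha_1\mu_1\|a\|^2\big).\end{aligned}$$
The quadratic form in parentheses is positive definite, because $\alpha_1<2\mu_1$.

Let $p=P_C(v-f_1q)$. Since $v,p\in C$ and $q\in\mathrm{VI}(C,f_1)$, (3) gives
$$\|v-p\|^2\le\langle f_1q,v-p\rangle\le\langle f_1q,v-q\rangle.$$
By Tool (ii),
$$\|z-P_C(z-f_1z)\|\le\|z-v\|+\|a\|+\langle f_1q,v-q\rangle^{1/2}.$$
Put $\rho_1(x)=\|x-z\|+\|z-P_C(z-f_1z)\|$. We have shown that
$$\|U_1x-q\|^2\le\|x-q\|^2-c_1\big(\|x-U_1x\|^2+\rho_1(x)^2\big),\tag{7}$$
where $c_1>0$ depends only on $\alpha_1,\mu_1$. The same inequality holds in $H_2$ for $U_2$, $Aq$ and the corresponding $\rho_2$.

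Put $T=I-\beta A^*(I-U_2)A$ and $W=TU_1$. By Tool (i) and (4), these maps are nonexpansive. The function $\rho_1$ is Lipschitz, with a constant depending only on $\mu_1$, and $r(x)\le\rho_1(x)+\rho_2(Ax)$. Thus (4) and (7) yield
$$\|Wy-q\|^2\le\|y-q\|^2-c\big(\|y-U_1y\|^2+r(U_1y)^2\big),\tag{8}$$
where $c>0$ depends only on the five constants in the statement. Taking $y=q$, and then $y\in\mathrm{Fix}(W)$, we see that $\mathrm{Fix}(W)=\Omega$.

Let $y_n=\gamma_n\hat u+(1-\gamma_n)Tx_n$. Then $x_{n+1}=U_1y_n$ and $Tx_{n+1}=Wy_n$. Lemma 2.2 gives $y_n\to P_\Omega\hat u$, and so $x_n\to P_\Omega\hat u$ by (7).

For the rate, we argue as in [16]. Let $b=\max\{\|\hat u-q\|,\|x_0-q\|\}$. All $y_n$ and $Wy_n$ lie within $b$ of $q$. Hence, for $n\ge1$,
$$\|y_{n+1}-y_n\|\le\frac{n+2}{n+4}\|y_n-y_{n-1}\|+\frac{4b}{(n+3)(n+4)}.$$
By induction, $\|y_{n+1}-y_n\|\le8b/(n+4)$ for $n\ge0$, whence $\|y_n-Wy_n\|\le12b/(n+4)$. Now (8) gives $c\,r(x_{n+1})^2\le24b^2/(n+4)$. $\square$

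We now drop inverse strong monotonicity. From here on, $r$ is computed with $\lambda_1=\lambda_2=1$. An instance of (1) is *normalized* if:

- $\|A\|\le1$;
- $f_i:H_i\to H_i$ is $1$-Lipschitz for $i=1,2$, and $F$ is monotone on $K$;
- $\Omega$ meets the closed unit ball $\mathbb B$ of $H_1$.

Let $N\ge1$ and $0\le\zeta\le1$. A *method* is a deterministic adaptive procedure which knows $H_1,H_2,N,\zeta$ and obeys the following rules.

- It may evaluate $A,A^*,f_1,f_2,J^\psi_\lambda,J^\varphi_\lambda$ exactly, at any points and for any $\lambda>0$.
- It may make at most $N$ *projection calls*. A call at $z$ returns an arbitrary point within $\zeta$ of $P_Kz$.
- On every normalized instance, and for all admissible answers, it outputs a point $\hat x\in H_1$ after finitely many evaluations. Their number may depend on the instance.

Its other computations are unrestricted. Let $\mathcal E_N(d,\zeta)$ be the infimum over methods of the supremum of $r(\hat x)$ over normalized instances and admissible answers. Here $d=\dim H_1$. All our bounds hold for every $H_2$.

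The next algorithm locates a set of candidates without projecting. It then magnifies $K$ about their centre, so that one convex function controls the residual at all the candidates.

**Algorithm 3.2** (for $d<\infty$).

*Step 1. Put*
$$G=\|FJ(0)\|+3,\qquad\eta=\frac1{1600\,G(d+1)(N+1)^2}.$$
*Choose a finite $\eta$-net $X_0\subset\mathbb B$ of $\mathbb B$. With $z_x=J\Lambda x$, define*
$$X_1=\{x\in X_0:\|\Lambda x-z_x\|\le2\eta\},$$
$$X=\{x\in X_1:\langle Fz_x,z_x-z_y\rangle\le4G\eta\ \ \forall y\in X_1\}.$$

*Step 2. Write the point of Tool (v) for $\operatorname{conv}X$ as a convex combination $c=\sum_{x\in X}\pi_xx$. Put*
$$e=\sum_{x\in X}\pi_xz_x,\qquad K_*=(d+1)(K-e),\qquad h(g)=\max_{v\in K_*}\big\{-\langle g,v\rangle-\tfrac12\|v\|^2\big\}.$$

*Step 3. Run $N$ steps of (6) on $S=\operatorname{conv}\{Fz_x:x\in X\}$, using one projection call for each gradient*
$$\nabla h(g)=-P_{K_*}(-g)=(d+1)\Big[e-P_K\Big(e-\frac g{d+1}\Big)\Big].\tag{9}$$
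*Write $g_N=\sum_{x\in X}t_xFz_x$ as a convex combination, and output $\hat x=\sum_{x\in X}t_xx$.*

**Theorem 3.2.** *Let $d<\infty$. On every normalized instance, Algorithm 3.2 is well defined and*
$$r(\hat x)\le\frac{12}{N+1}+6\sqrt{(d+1)\zeta}.$$

*Proof.* Since $\|\Lambda\|\le\sqrt2$, the points $z_x\in K$, $x\in\mathbb B$, have mutual distances at most $\sqrt8<3$ and satisfy $\|Fz_x\|\le G$.

Take $q\in\Omega\cap\mathbb B$ and $x^\circ\in X_0$ with $\|x^\circ-q\|\le\eta$. Put $z^*=\Lambda q=z_q$ and $z^\circ=z_{x^\circ}$. As $J$ and $I-J$ are nonexpansive, $\|z^\circ-z^*\|\le2\eta$ and $x^\circ\in X_1$. Since $z^*\in\mathrm{VI}(K,F)$, every $y\in X_1$ satisfies
$$\langle Fz^\circ,z^\circ-z_y\rangle\le\langle Fz^\circ-Fz^*,z^\circ-z_y\rangle+\langle Fz^*,z^\circ-z^*\rangle\le6\eta+2G\eta\le4G\eta.$$
So $x^\circ\in X$, and the algorithm is well defined.

First we bound $h(g_N)$. For $x\in X$, monotonicity gives
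$$\langle Fz^*,z_x-z^*\rangle\le\langle Fz_x,z_x-z^\circ\rangle+\langle Fz_x,z^\circ-z^*\rangle\le6G\eta.$$
Hence $\langle Fz^*,e-y\rangle\le6G\eta$ for all $y\in K$. It follows that
$$-\langle Fz^\circ,v\rangle\le6G(d+1)\eta+2\eta\|v\|\qquad\forall v\in K_*.$$
Thus $\min_Sh\le h(Fz^\circ)\le6G(d+1)\eta+2\eta^2$. The function $h$ is convex. By (9), its gradient is $1$-Lipschitz and is computed with error at most $(d+1)\zeta$. Lemma 2.3 yields
$$h(g_N)\le\frac{16}{(N+1)^2}+4(d+1)\zeta+6G(d+1)\eta+2\eta^2.\tag{10}$$

Next we bound $R$ at $\hat z=\sum t_xz_x\in K$. By Tool (v), there is a convex combination $x'=\sum_{x\in X} t'_xx$ with $(d+1)c=\hat x+dx'$. Put
$$z'=\sum t'_xz_x\in K,\qquad b=(d+1)e-\hat z-dz'.$$
The points $e,\hat z,z'$ lie within $2\eta$ of $\Lambda c,\Lambda\hat x,\Lambda x'$, respectively. So $\|b\|\le4(d+1)\eta$. For every $y\in K$,
$$y-\hat z-b=(d+1)\Big(\frac{y+dz'}{d+1}-e\Big)\in K_*.$$
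By the definition of $h$,
$$\langle g_N,\hat z-y\rangle\le h(g_N)+\|y-\hat z\|^2+\|b\|^2+G\|b\|.\tag{11}$$
Monotonicity and the definition of $X$ give
$$\langle Fy,\hat z-y\rangle\le\sum t_x\langle Fz_x,z_x-y\rangle\le4G\eta+\langle g_N,\hat z-y\rangle.\tag{12}$$
Combine (10)–(12) with $\|F\hat z-Fy\|\le\|\hat z-y\|$. Using $(d+1)\eta\le1$ and $G\ge3$, we obtain
$$\langle F\hat z,\hat z-y\rangle-2\|\hat z-y\|^2\le\frac{16}{(N+1)^2}+4(d+1)\zeta+21G(d+1)\eta.$$
Choose $y=\frac34\hat z+\frac14P_K(\hat z-F\hat z)$. By (3), the left side is at least $R(\hat z)^2/8$. Therefore
$$R(\hat z)\le\frac{\sqrt{128}}{N+1}+6\sqrt{(d+1)\zeta}+13\sqrt{G(d+1)\eta}.\tag{13}$$

Finally, put $V=I-J$. This map is firmly nonexpansive, and $\sum t_x(\Lambda\hat x-\Lambda x)=0$. Hence
$$\sum t_x\|V\Lambda\hat x-V\Lambda x\|^2\le\sum t_x\langle V\Lambda x,\Lambda x-\Lambda\hat x\rangle\le6\eta.$$
Consequently $\|V\Lambda\hat x\|\le2\eta+\sqrt{6\eta}$ and $\|J\Lambda\hat x-\hat z\|\le4\eta+\sqrt{6\eta}$. Since $R$ is $2$-Lipschitz, $r(\hat x)\le R(\hat z)+13\sqrt\eta$. The claim follows from (13), the choice of $\eta$, and $\sqrt{128}+26/40<12$. $\square$

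For comparison, a standard combination of the CQ method with Tseng's step works in every dimension.

**Algorithm 3.3.** *Put $x_0=0$. For $0\le k<N$, let $z_k=J\Lambda x_k$, let $p_k$ be the answer to a projection call at $z_k-\frac12Fz_k$, and compute*
$$u_k=p_k+\tfrac12(Fz_k-Fp_k),\qquad x_{k+1}=P_{\mathbb B}\big(x_k-\tfrac12\Lambda^*(\Lambda x_k-u_k)\big).$$
*Output an iterate $x_k$, $k<N$, which minimizes $\max\{\|\Lambda x_k-z_k\|,\,2\|z_k-p_k\|\}$.*

**Theorem 3.3.** *On every normalized instance, the output of Algorithm 3.3 satisfies $r(\hat x)\le4/\sqrt N+12\sqrt\zeta$.*

*Proof.* Let $q\in\Omega\cap\mathbb B$ and $z^*=\Lambda q$. Let $p,u,x^+$ be the values that $p_k,u_k,x_{k+1}$ would take if the current call were exact. Put
$$\sigma_k=\max\{\|\Lambda x_k-z_k\|,\,2\|z_k-p\|\}.$$
By (3), $r(x_k)\le\sigma_k$.

The definition of $p$ and the inequality $\langle Fp,p-z^*\rangle\ge0$ give $\langle z_k-u,p-z^*\rangle\ge0$. Therefore
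$$\begin{aligned}\|u-z^*\|^2&\le\|z_k-z^*\|^2-\|z_k-p\|^2+\|u-p\|^2\\&\le\|\Lambda x_k-z^*\|^2-\|\Lambda x_k-z_k\|^2-\tfrac34\|z_k-p\|^2.\end{aligned}$$
By (4), $\|x^+-q\|^2\le\|x_k-q\|^2-\frac3{32}\sigma_k^2$. Also $\|x_{k+1}-x^+\|\le\frac32\zeta$, and both points lie in $\mathbb B$. Hence
$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2-\tfrac3{32}\sigma_k^2+6\zeta.$$
Summation gives $\min_k\sigma_k^2\le32/(3N)+64\zeta$. The quantity minimized by the algorithm differs from $\sigma_k$ by at most $2\zeta$. Thus $r(\hat x)\le4/\sqrt N+8\sqrt\zeta+4\zeta$, and the claim follows because $\zeta\le1$. $\square$

We now prove the matching lower bounds.

**Theorem 3.4.** *Let $N\ge1$ and $0\le\zeta\le1$.*

*(i) If $d\ge6N+7$, then $\mathcal E_N(d,\zeta)\ge\dfrac1{5(N+1)}$.*

*(ii) If $d=\infty$, then $\mathcal E_N(d,\zeta)\ge\dfrac1{15\sqrt{N+1}}$.*

*(iii) The bound in (ii) also holds if $\zeta>0$ and $d\ge2(N+2)^2+3(N+2)^{3/2}/\zeta$.*

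*In each case, the bound holds on a family of instances in which $A$, $Q$, $\varphi$, the operators $f_1,f_2$ and the set $\mathrm{EP}(\psi)$ are fixed, and $f_1,f_2$ are affine.*

*Proof.* We construct an increasing chain of feasible sets, such that each projection call reveals only the next set.

**Step 1. The instances.** Put $n=N+1$ and $\delta=1/\sqrt{2n}$. We work in $H=\mathbb R\times Y\times E\times E$ with the operator
$$f(s,t,v,w)=(-\delta,0,-w,v).$$
Its linear part is skew and has norm one, so $f$ is monotone and $1$-Lipschitz.

Orthonormal vectors $e_1,\dots,e_n\in Y$ and $u_1,\dots,u_n\in E$ will be chosen during the run of the method. Write $t_i=\langle t,e_i\rangle$ for $t\in Y$, and $w_i=\langle w,u_i\rangle$ for $w\in E$. The spaces $Y,E$ and closed convex sets $Y_k\subset Y$, $D\subset H$ are as follows.

In case (i), take
$$Y=E=\mathbb R^{2n},\qquad Y_k=\Big\{\sum_{i\le k}t_ie_i:t_i\ge0\Big\},\qquad D=\{(0,0,v,0):v\in E\}.$$

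In cases (ii) and (iii), take $Y=\ell_2(\Gamma)$ and $E=\ell_2(\Gamma;\mathbb R^{n+1})$, with coordinates $t(m)$ and blocks $v(m)$, $m\in\Gamma$. Put
$$Y_k=\Sigma,\qquad D=\{(0,t,v,0):t\in\Sigma,\ \|v(m)\|\le t(m)\ \ \forall m\in\Gamma\},$$
where:

- in case (ii), $\Gamma=\mathbb N$ and $\Sigma=\{t:t\ge0\}$;
- in case (iii), $|\Gamma|=n+\lceil n\delta/\zeta\rceil$ and $\Sigma=\{t:t\ge0,\ \sum_mt(m)\le n\delta\}$.

In these two cases, $e_k$ will be the coordinate vector of an index $m_k$ not used before, and $u_k$ will be supported in the block $m_k$.

In case (i), $\dim H=6N+7$. In case (iii), $n\delta/\zeta\ge1$, so
$$\dim H=1+(2n+3)|\Gamma|\le1+(2n+3)\big(n+\sqrt{2n}/\zeta\big)\le2(n+1)^2+3(n+1)^{3/2}/\zeta.$$
Thus in every case we can regard $H$ as a closed subspace of $H_1$. Take $f_1=f\circ P_H$, $A=0$, $Q=\{0\}$, $f_2=0$ and $\varphi=0$. The feasible sets will lie in $H$. So projections and resolvents depend only on the $H$-component of their argument, and projecting the output onto $H$ does not increase $r$. We may therefore work in $H$.

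For $0\le k\le n$, let $C_k$ consist of all $(s,t,v,w)$ such that $t\in Y_k$, $w=\sum_{i\le k}w_iu_i$ with all $w_i\ge0$, and
$$s\le\sum_{i<j}w_i+\tfrac13(w_j+t_j),\qquad 1\le j\le k.\tag{14}$$
Let $B_k$ consist of the points of $C_k$ which also satisfy
$$s\le\sum_{i\le k}w_i.\tag{15}$$
A point of $B_k$, $k<n$, has $w_{k+1}=0$ and $t_{k+1}\ge0$. Hence
$$D\subset B_0\subset B_1\subset\dots\subset B_n.$$
For positive constants $M_j$ to be chosen later, put
$$g_k=\operatorname{dist}(\cdot,D)+\sum_{j=1}^kM_j\operatorname{dist}(\cdot,B_{j-1}).$$
Let $\mathcal I_k$ be the instance with $C=B_k$ and $\psi(x,y)=g_k(y)-g_k(x)$. Conditions (ep1)–(ep4) hold, and $\mathrm{EP}(\psi)=D$.

Put $q_k=(0,\xi,\delta\sum_{i\le k}u_i,0)$, where $\xi=0$ in case (i) and $\xi=\delta\sum_{i\le k}e_i$ otherwise. Then $q_k\in D$ and $\|q_k\|\le1$. For $z=(s,t,v,w)\in B_k$, (15) gives
$$\langle fq_k,z-q_k\rangle=\delta\Big(\sum_{i\le k}w_i-s\Big)\ge0.$$
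So every $\mathcal I_k$ is normalized.

The point $(-1,0,0,0)$ satisfies (14) and (15) strictly. By Tool (iv), the projection $(s,t,v,w)$ of $(\sigma,a,v,b)$ onto $B_k$ satisfies
$$s=\sigma-\sum_{j=1}^{k+1}\tau_j,\qquad t=P_{Y_k}\Big(a+\frac13\sum_{j=1}^k\tau_je_j\Big),\qquad w_i=\Big(b_i+\frac{\tau_i}3+\sum_{j=i+1}^{k+1}\tau_j\Big)_+\quad(i\le k).\tag{16}$$
Here $\tau_1,\dots,\tau_k\ge0$ are the multipliers of (14), and $\tau_{k+1}\ge0$ is that of (15). The projection onto $C_k$ satisfies the same formulas with $\tau_{k+1}=0$.

**Step 2. Answering one projection call.** We always obey the following rule.

> (O) The vector $u_k$ is orthogonal to the last components of all projection queries made so far. In case (i), $e_k$ is also orthogonal to their second components.

At most $k$ queries have been made when $e_k,u_k$ are chosen. The dimensions in Step 1 therefore permit (O), whichever unused block is selected.

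Let $z=(\sigma,a,v,b)$ be the $k$th query, where $k\le N$. We claim that we can choose $e_k,u_k$ and a point $\tilde z$ such that
$$\|\tilde z-z\|\le\zeta,\qquad p:=P_{C_k}\tilde z\in B_k.\tag{17}$$
We will take $\tilde z=z$ in cases (i) and (ii), and change only the second component in case (iii).

Write $p=(s,t,v,w)$. By (O), $b_k=0$, so (16) gives $w_k=\tau_k/3$. In view of the $k$th inequality in (14), a sufficient condition for $p\in B_k$ is
$$t_k\le2w_k.\tag{18}$$

*Case (i).* Here $a_k=0$, so $t_k=\tau_k/3$ and (18) holds.

*Case (ii).* Put $p^0=(s^0,t^0,v,w^0)=P_{C_{k-1}}z$ and
$$C'=C_{k-1}+\mathbb R_+(0,0,0,u_k).$$
The point $p^0$ does not depend on the new choices, and $P_{C'}z=p^0$ by (O). Moreover, $C_k=C'\cap\{\langle\nu,\cdot\rangle\le0\}$, where
$$\nu=\Big(1,\,-\tfrac13e_k,\,0,\,-\sum_{i<k}u_i-\tfrac13u_k\Big),\qquad\|\nu\|^2\le k+1.$$
If $p^0\in B_{k-1}$, then $p=p^0\in B_k$ for any unused index $m_k$.

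Otherwise, $\Delta:=s^0-\sum_{i<k}w_i^0>0$. Since $a\in\ell_2(\mathbb N)$, we can choose an unused index with $|a(m_k)|\le\Delta/(3k+4)$. Note that $a_k=a(m_k)$. By Tool (iv), $p=P_{C'}(z-\tau\nu)$ for some $\tau\ge0$. In $C'$, the coordinates $t_k$ and $w_k$ are constrained only to be nonnegative. Hence
$$t_k=(a_k+\tau/3)_+,\quad w_k=\tau/3,\quad t^0_k=(a_k)_+,\quad w_k^0=0.$$
As $\|p-p^0\|\le\tau\|\nu\|$,
$$0\ge\langle\nu,p\rangle\ge\langle\nu,p^0\rangle-\tau\|\nu\|^2\ge\Delta-|a_k|-(k+1)\tau\ge(k+1)(3|a_k|-\tau).$$
Thus $|a_k|\le\tau/3$, and (18) holds.

*Case (iii).* Let $m_k$ minimize $a(m)$ over the unused indices, and put $\tilde z=(\sigma,a-\zeta e_k,v,b)$. Projection onto $\Sigma$ subtracts a common number $\vartheta\ge0$ from all coordinates and takes positive parts. By (16), every remaining unused index $m$ satisfies
$$t(m)=(a(m)-\vartheta)_+\ge a_k-\vartheta.$$
There are at least $n\delta/\zeta$ such indices, and $\sum_mt(m)\le n\delta$. Hence $a_k-\vartheta\le\zeta$, and
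$$t_k=(a_k-\zeta+\tau_k/3-\vartheta)_+\le\tau_k/3.$$
This gives (18) and completes the proof of (17).

We answer the query with $p$. This answer remains admissible for every $\mathcal I_l$ with $l\ge k$. Indeed, let $Z$ be spanned by the vectors $(0,0,0,u_i)$, $k<i\le l$, together with the vectors $(0,e_i,0,0)$, $k<i\le l$, in case (i). The space $Z$ is orthogonal to $C_k$, and to $\tilde z$ by (O). So $P_{C_k+Z}\tilde z=p$. Since $p\in B_l\subset C_k+Z$, we conclude that
$$P_{B_l}\tilde z=p,\qquad\|p-P_{B_l}z\|\le\zeta.\tag{19}$$

**Step 3. Running the method.** By adding dummy calls, we may assume that the method makes exactly $N$ projection calls. Start it on $\mathcal I_0$.

Suppose that $k-1<N$ projection calls have been answered, and that all answers so far are admissible for $\mathcal I_{k-1}$. Continue to answer according to $\mathcal I_{k-1}$. This instance is normalized, so the method reaches its $k$th projection call after finitely many evaluations. Choose $e_k,u_k$ and the answer as in Step 2. By Lemma 2.4, we can choose $M_k$ so large that all earlier resolvent answers are correct for $\mathcal I_k$. By (19), all answers so far are then admissible for $\mathcal I_k$.

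After the $N$th call, continue on $\mathcal I_N$ until the method outputs $\hat x$. Write
$$x=P_D\hat x=(0,\xi,v,0).$$
Choose $e_n,u_n$ according to (O), with the additional condition $u_n\perp v$. This is possible because only $n-1$ queries were made. Choose $M_n$ as before. The whole run is now an admissible run on $\mathcal I_n$.

**Step 4. The residual on $\mathcal I_n$.** Put $y=J_1\hat x$. If $\|\hat x-y\|\ge1$, there is nothing to prove. Otherwise, test the resolvent inequality at $P_Dy$ to get
$$\operatorname{dist}(y,D)\le g_n(y)\le\|\hat x-y\|\operatorname{dist}(y,D).$$
So $y\in D$. Testing at all points of $D$ now gives $y=P_D\hat x=x$.

Let $(s,t,v,w)$ be the projection of $x-fx=(\delta,\xi,v,-v)$ onto $B_n$. Then
$$r(\hat x)\ge\rho:=\big(s^2+\|t-\xi\|^2+\|w\|^2\big)^{1/2}.$$
We apply (16) with $k=n$ and $b=-v$. Since $v_n=0$, we have $w_n\ge\tau_{n+1}$.

In case (i), $\xi=0$ and $t_j=\tau_j/3$. Hence
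$$\delta=s+\sum_{j=1}^{n+1}\tau_j\le s+3\sum_{j=1}^nt_j+w_n\le\sqrt{9n+2}\,\rho.$$
Thus $\rho\ge1/\sqrt{2n(9n+2)}\ge1/(5n)$.

In cases (ii) and (iii), the definition of $D$ gives $v_j\le\xi_j$ for $j\le n$. If $\tau_1=\dots=\tau_n=0$, then $\delta\le s+w_n\le\sqrt2\rho$. Otherwise, let $j\le n$ be the first index with $\tau_j>0$. The $j$th inequality in (14) is then an equality, and $\sum_{i\ge j}\tau_i=\delta-s$. Together with (16), this gives
$$3s\ge w_j+t_j\ge-\xi_j+\tfrac13(\delta-s)+t_j.$$
So $\delta\le10s+3(\xi_j-t_j)\le\sqrt{109}\,\rho$. In either event,
$$\rho\ge\frac1{\sqrt{218n}}\ge\frac1{15\sqrt n}.\qquad\square$$

Theorems 3.2–3.4 have two immediate consequences.

**Corollary 3.1.** *Let $N\ge1$ and $6N+7\le d<\infty$. Then*
$$\frac1{5(N+1)}\le\mathcal E_N(d,0)\le\frac{12}{N+1},\qquad\frac1{15\sqrt{N+1}}\le\mathcal E_N(\infty,0)\le\frac4{\sqrt N}.$$
*In particular, consider the least number of exact projection calls with which a deterministic method guarantees $r(\hat x)\le\varepsilon$ on normalized instances. As $\varepsilon\to0$, its supremum over all finite dimensions is $\Theta(\varepsilon^{-1})$, while its value in infinite dimension is $\Theta(\varepsilon^{-2})$.*

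**Corollary 3.2.** *Fix $N\ge1$, and let $\zeta_d\in[0,1]$ tend to $0$ as $d\to\infty$.*

*(i) If $d\zeta_d\to0$, then for all large $d$,*
$$\frac1{5(N+1)}\le\mathcal E_N(d,\zeta_d)\le\frac{13}{N+1}.$$

*(ii) If $d\zeta_d\to\infty$, then for all large $d$,*
$$\frac1{15\sqrt{N+1}}\le\mathcal E_N(d,\zeta_d)\le\frac5{\sqrt N}.$$

**Remark 3.1.** The constants $M_k$ in Theorem 3.4 depend on the method, and they cannot be bounded in advance. Indeed, let $\psi(x,y)=g(y)-g(x)$ with $g$ convex and $L$-Lipschitz. Adding the inequalities which define $J^\psi_\lambda z$ and $P_Cz$ gives $\|J^\psi_\lambda z-P_Cz\|\le\lambda L$. A known value of $L$ would thus let the resolvent simulate the projection. Conditions (ep1)–(ep4) supply no such bound.

## 4. Conclusion

Both projections in the composite algorithm (2) can be replaced by the resolvents it already uses, without changing its assumptions or its limit. For monotone Lipschitz operators, no deterministic method can dispense with projections and still guarantee an arbitrarily small residual. The optimal number of exact projections has order $\varepsilon^{-1}$ in the worst case over all finite dimensions, and order $\varepsilon^{-2}$ in infinite dimension. For fixed $N$, the transition occurs at a projection error of order $1/d$.

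We have not determined $\mathcal E_N(d,\zeta)$ when $d\zeta$ lies between the orders $N^{-2}$ and $N^{3/2}$, and we have not treated randomized methods. We also leave open whether the exhaustive search in Algorithm 3.2 can be replaced by polynomially many evaluations.

## REFERENCES

[1] *A. Auslender and M. Teboulle*, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim., **16**(2006), 697-725.

[2] *T. Bonnesen and W. Fenchel*, Theorie der konvexen Körper, Springer, Berlin, 1934.

[3] *C. Byrne*, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl., **18**(2002), 441-453.

[4] *Y. Cai and W. Zheng*, Accelerated single-call methods for constrained min-max optimization, International Conference on Learning Representations, 2023.

[5] *Y. Censor and T. Elfving*, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms, **8**(1994), 221-239.

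[6] *Y. Censor, A. Gibali and S. Reich*, Algorithms for the split variational inequality problem, Numer. Algorithms, **59**(2012), 301-323.

[7] *P. L. Combettes and S. A. Hirstoaga*, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[8] *A. d'Aspremont*, Smooth optimization with approximate gradient, SIAM J. Optim., **19**(2008), 1171-1183.

[9] *R. Díaz Millán*, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640, 2026.

[10] *Z. H. He*, The split equilibrium problem and its convergence algorithms, J. Inequal. Appl., **2012**(2012), Article number 162.

[11] *A. N. Iusem*, On some properties of paramonotone operators, J. Convex Anal., **5**(1998), 269-278.

[12] *A. S. Nemirovsky and D. B. Yudin*, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[13] *Yu. Nesterov*, Smooth minimization of non-smooth functions, Math. Program., **103**(2005), 127-152.

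[14] *Y. Ouyang and Y. Xu*, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program., **185**(2021), 1-35.

[15] *J. Park and E. K. Ryu*, Exact optimal accelerated complexity for fixed-point iterations, International Conference on Machine Learning, 2022.

[16] *S. Sabach and S. Shtern*, A first order method for solving convex bilevel optimization problems, SIAM J. Optim., **27**(2017), 640-660.

[17] *S. Takahashi and W. Takahashi*, Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space, Nonlinear Anal., **69**(2008), 1025-1033.

[18] *K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh*, Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method, Advances in Neural Information Processing Systems, **33**(2020).

[19] *P. Tseng*, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim., **38**(2000), 431-446.

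[20] *H. K. Xu*, Iterative algorithms for nonlinear operators, J. London Math. Soc., **66**(2002), 240-256.

[21] *Y. Yao, L. O. Jolaoso, Y. Shehu and J. C. Yao*, Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981, 2026.

[22] *W. B. Zheng and Y. C. Liou*, Composite algorithms for split equilibrium problems and variational inequalities.
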